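# The Price of Not Peeking: Sharp Poisoning Bounds for Post-Training by A/B Votes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Comparison-based post-training tunes a model from the outcomes of A/B votes and never observes an individual user. This narrow channel limits what poisoned users can transmit, but it also keeps the optimizer from recognizing them. We ask how much of each vote must be revealed before they can be neutralized. In our model users have ideal points in $\mathbb R^d$, honest ideal points are Gaussian, and a fraction $\varepsilon$ are arbitrary. If only winners are revealed, the best error of any optimizer using $b\ge\mathrm{poly}(d/\varepsilon)$ tests is $\Theta(\varepsilon\sqrt{1+d/\ln b})$. Revealing the vote margin clipped at $\pm h$ does not help while $h$ is below $\varepsilon$. Above this threshold the optimal error is $\min\{\varepsilon\sqrt d,\sqrt{\varepsilon/h},\varepsilon/h^2\}$ up to logarithmic factors, and it is attained in polynomial time. Full tallies give error $O(\varepsilon)$, which is optimal even with access to every user's ideal point.

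## 1 Introduction

Language models are increasingly adapted from user feedback, and anyone who can create accounts can contribute to that feedback. Labiad et al. [1] propose BBoxER, in which a black-box optimizer modifies a model and learns only which candidate wins each comparison. They analyze poisoning when each of $b$ comparisons is a majority vote among $s$ users, of whom $m$ are corrupted. Their bound on the probability that the output changes is $b(2m+1)/\sqrt{2\pi s}$, which is informative when $m\lesssim\sqrt s/b$.

An attacker who holds a fixed fraction $\varepsilon=m/s$ of a large user base is far outside this range. The question is then how far the output can be moved. The known defenses in high dimension work by inspecting individual data points and discounting suspicious ones, which an aggregate vote does not allow. We therefore ask: **how much robustness is lost by seeing only the winner, and how much of the margin must be seen to recover it?**

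**Our contributions.** We answer both questions in the spatial model of preferences, for arbitrary adaptive optimizers.

- **Majority feedback amplifies poisoning.** The minimax error has order $\varepsilon\sqrt{1+d/\ln b}$. Exponentially many tests are needed to remove the dependence on the dimension (Theorem 1).
- **A sharp threshold and the trade-off above it.** The error becomes dimension-free once the optimizer can see margins slightly larger than $\varepsilon$. We determine the optimal error at every larger clipping level up to logarithmic factors (Theorem 2). The threshold persists for unknown symmetric isotropic log-concave populations (Theorem 3).
- **A robust optimizer that uses only vote counts.** It adapts the covariance of its test directions so that few users are nearly indifferent. This discounts poisoned users without identifying them (Algorithm 1).

## 2 Background and Related Work

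**Robust estimation from individual data.** We use Huber's contamination model [2]. Tukey's median has error $O(\varepsilon)$ for a Gaussian population [3]. Efficient estimators with nearly dimension-free error began with [4, 5], and error $O(\varepsilon)$ is now attainable in almost linear time [6]. These estimators inspect individual points. We borrow their use of a second-moment bound to certify a mean, the smooth damping of outliers from [4], and the idea that a stationary point suffices from [7]. Robust estimation under quantization [8] restricts the bits received from each sample, whereas we receive one aggregate for all users.

**Median-type rules.** Coordinatewise and geometric medians can have error of order $\varepsilon\sqrt d$ [4]. Hoang [9] shows that training with a geometric median or a clipped mean can be manipulated once $d\gtrsim\varepsilon^{-2}$, and suggests that the obstruction may be more general. Briend et al. [10] show that random directions approximate intermediate Tukey depths poorly. These results concern particular procedures. Ours apply to every optimizer with a given kind of feedback.

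**Oracle lower bounds.** Hiding a random direction is a standard method for erroneous oracles [11] and statistical queries [12]. We combine it with the duality between moment matching and polynomial approximation [13]. General statistical queries permit dimension-free robust estimation, so lower bounds for them cannot give our rates. To our knowledge, neither the threshold nor the trade-off has been obtained before.

## 3 Methods: Optimization from Clipped Votes

### 3.1 The voting model

**Notation.** Let $\varphi$ and $\Phi$ be the standard normal density and distribution function, and let $G\sim\mathcal N(0,I_d)$. The function $\psi=2\Phi-1$ is odd, increasing and 1-Lipschitz, with $\psi(t)\ge3t/4$ on $[0,1/4]$. Write $\|y\|_A=(y^\top Ay)^{1/2}$.

**Users and tests.** A model is identified with its modification vector $x\in\mathbb R^d$. Each user has an ideal point $z$ and prefers the nearer of two distinct models, with ties going to the first. An *admissible population with center $\theta$* is
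$$P=(1-\varepsilon)\mathcal N(\theta,I)+\varepsilon Q,\qquad\|\theta\|\le\sqrt d,$$
where the distribution $Q$ of poisoned users is arbitrary. The honest users' mean squared distance to $x$ is $d+\|x-\theta\|^2$, so the goal is to find $\theta$.

The supporters of the second model form a halfspace $\{\langle u,z\rangle>t\}$ with $\|u\|=1$, and every such halfspace arises from some pair of models. We call $(u,t)$ a *test*. Its margin $M_P(u,t)=2P(\langle u,z\rangle>t)-1$ satisfies
$$\big|M_P(u,t)-(1-\varepsilon)\psi(\langle u,\theta\rangle-t)\big|\le\varepsilon.\tag{1}$$

**Feedback.** Each test polls $s$ fresh users from $P$, producing an empirical margin $\widehat M$. For $0<h\le1$ the optimizer receives $\widehat M$ clipped to $[-h,h]$. By $h=0$ we mean that it learns only whether $\widehat M>0$, as in [1]. A binary search recovers the clipped margin from $O(\ln s)$ comparisons on the same poll, each with a handicap of at most $hs$ votes. Thus every $h$ is compatible with branching factor 2 in the sense of [1].

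**Risk.** Let $R(h)$ be the infimum of the radii $r$ for which some randomized optimizer, using $b$ adaptive tests, achieves $\|\widehat x-\theta\|\le r$ with probability at least $3/4$ on every admissible population. The optimizer knows all parameters except $\theta$ and $Q$.

Fix $\eta\in(0,1)$. Positive constants $c,C,c_i,C_i$ depend only on $\eta$. Throughout, for a small $c_0$ and a large $C_0$, we assume
$$0<\varepsilon\le c_0,\qquad b\ge(d/\varepsilon)^{C_0},\qquad s\ge C_0\,\varepsilon^{-2}\ln b.\tag{2}$$
By Hoeffding's inequality, every test then satisfies
$$\Pr\big(|\widehat M-M_P|>\eta\varepsilon/8\big)\le b^{-2}.\tag{3}$$

### 3.2 The optimizer

Suppose $h\ge(1+\eta)\varepsilon$ and put $\kappa=(h-\varepsilon)/20$. For a current model $x$ and a random direction $g\sim\mathcal N(0,A)$, the expected fraction of nearly indifferent users is
$$U(x,A)=\Pr_{g,\;z\sim P}\big(|\langle g,z-x\rangle|\le\kappa\big)=\mathbb E_P\,\psi\big(\kappa/\|z-x\|_A\big).$$
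For each $g$, two parallel *slab tests* measure this fraction. A clean population centered at $x$ would give $U_0(A)=\mathbb E\,\psi(\kappa/\|G\|_A)$.

Let $w(\sigma)=\sigma^{-3}\varphi(\kappa/\sigma)$, with $w(0)=0$, and write $y=z-x$. Differentiation gives $\nabla_A(U-U_0)=-\kappa W$ and $\nabla_xU=2\kappa A\beta$, where
$$W=\mathbb E_P\big[w(\|y\|_A)\,yy^\top\big]-\mathbb E\big[w(\|G\|_A)\,GG^\top\big],\qquad\beta=\mathbb E_P\big[w(\|y\|_A)\,y\big].\tag{4}$$
Vote counts therefore reveal moments of the population in which distant users are damped.

We use two operations on a unit vector $u$.

- **Check**$(u)$ runs the test $(u,\langle u,x\rangle+3\varepsilon)$ and accepts if $\widehat M>0$.
- **Move**$(u)$ replaces $x$ by $x+(\eta\varepsilon/8)u$ and starts a new round.

> **Algorithm 1.** Start at $x=0$. Each round proceeds as follows.
>
> 1. Set $B=I/d$.
> 2. Set $A=\frac12(B+I/d)$. Use slab tests to compute estimates $\widetilde W,\widetilde\beta$ of (4). If a slab test $(u,t)$ returns $\pm h$, Move$(\pm u)$.
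> 3. If $\lambda_{\max}(\widetilde W)>\operatorname{tr}(B\widetilde W)+\varepsilon$, take a top unit eigenvector $v$ of $\widetilde W$. Replace $B$ by $(1-\chi)B+\chi vv^\top$, where $\chi=c\kappa\varepsilon/d^2$, and return to line 2.
> 4. Check the direction of $\widetilde\beta$, if nonzero, and the directions of $\lceil C\ln(d/\varepsilon)\rceil$ draws from $\mathcal N(0,A)$. Move along the first one accepted.
> 5. If none is accepted, output $x$.

Lines 2–3 are Frank–Wolfe steps on $U-U_0$. The algorithm also halts if its budget runs out.

## 4 Theoretical Analysis

Proofs are in Appendices A–D.

### 4.1 Poisoning under majority feedback

**Theorem 1 (Below the threshold).** *If $0\le h\le(1-\eta)\varepsilon$, then*
$$c\,\varepsilon\sqrt{1+d/\ln b}\;\le\;R(h)\;\le\;C\varepsilon\sqrt{1+d/\ln b}.$$
*The upper bound, and the bound $R(h)\ge\varepsilon$, hold for every $h\in[0,1]$.*

In the attack, all poisoned users share one ideal point and vote sincerely for it. Honest users are almost evenly divided by nearly every hyperplane through that point. The poisoned bloc therefore decides every close vote that the optimizer is able to find. It needs neither the honest votes nor the optimizer's seed.

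### 4.2 Poisoning with visible margins

**Theorem 2 (Above the threshold).** *Let $(1+\eta)\varepsilon\le h\le1$ and*
$$r(h)=\min\Big\{\varepsilon\sqrt d,\ \sqrt{\varepsilon/h},\ \varepsilon/h^2\Big\}.$$
*Then*
$$\frac{c\,r(h)}{\ln^{5/2}(bs)}\;\le\;R(h)\;\le\;C\,r(h).$$
*The upper bound uses $\mathrm{poly}(d/\varepsilon)$ tests and arithmetic operations.*

In particular, $R(1)=\Theta(\varepsilon)$. For $d\ge\varepsilon^{-2}$, the two theorems give the following picture.

| Visible margin | Optimal error, up to logarithms |
|---|---|
| $h\le(1-\eta)\varepsilon$, including majority | $\varepsilon\sqrt d$ |
| $(1+\eta)\varepsilon\le h\le\varepsilon^{1/3}$ | $\sqrt{\varepsilon/h}$ |
| $\varepsilon^{1/3}\le h\le1$ | $\varepsilon/h^2$ |

The attack explains the three terms. Shifting the honest center by $\Delta$ changes the value, slope and curvature of the margin as a function of the offset $t$. The attacker has to cancel these changes only on the visible window $|t|\lesssim h$. Up to logarithms, this costs poisoned mass $\Delta/\sqrt d$, $\Delta^2h$ and $\Delta h^2$ respectively.

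### 4.3 Unknown honest populations

**Theorem 3.** *Let the honest ideal points be $\theta+\xi$, where $\xi$ has an unknown, centrally symmetric, log-concave distribution with covariance $I$. Define $R(h)$ by the worst case over these distributions too. Then Theorem 1 still holds. For $h\ge(1+\eta)\varepsilon$, a polynomial-time optimizer achieves $R(h)\le C$.*

## 5 Discussion

**Reused panels.** The upper bounds also hold for one fixed panel of sufficiently large polynomial size, even if its $\varepsilon s$ poisoned members are chosen after the honest ones are seen. Take $Q$ to be their empirical distribution. By the VC inequality, with probability $0.99$ all empirical margins are within $C\sqrt{d/s}$ of $M_P$. Our algorithms tolerate such an inverse-polynomial bias. We do not claim the lower bound of Theorem 2 for a reused panel.

**Inconsistent attackers.** Theorem 2 uses the fact that poisoned users have fixed preferences. If they may vote arbitrarily in each test, as in [1], margins do not help. Suppose $|\langle u,\theta\rangle|\le\varepsilon$. Poisoned votes with mean $\frac{1-\varepsilon}{\varepsilon}\big(\psi(-t)-\psi(\langle u,\theta\rangle-t)\big)\in[-1,1]$ then make the margin independent of $\theta$. The arguments of Appendix A give the rate of Theorem 1 for every $h$.

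**Limitations.** Euclidean preferences are an idealization, and we report no experiments. The polynomial budget is not optimized and far exceeds the budgets used in [1]. The logarithmic gap in Theorem 2 and the critical range $h=(1+o(1))\varepsilon$ remain open.

## 6 Conclusion

In the spatial model, reducing a vote to its winner multiplies the unavoidable effect of poisoning by about $\sqrt d$. Access to individual data is not needed to repair this. Aggregate margins that slightly exceed the poisoned fraction remove the dependence on dimension, and full tallies restore the optimal error.

## References

[1] I. Labiad, M. Videau, M. Kowalski, M. Schoenauer, A. Leite, J. Kempe, O. Teytaud. Tuning without peeking: Provable generalization bounds and robust LLM post-training. arXiv:2507.01752, 2025.

[2] P. J. Huber. Robust estimation of a location parameter. *Ann. Math. Statist.*, 1964.

[3] M. Chen, C. Gao, Z. Ren. Robust covariance and scatter matrix estimation under Huber's contamination model. *Ann. Statist.*, 2018.

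[4] K. Lai, A. Rao, S. Vempala. Agnostic estimation of mean and covariance. *FOCS*, 2016.

[5] I. Diakonikolas, G. Kamath, D. Kane, J. Li, A. Moitra, A. Stewart. Robust estimators in high dimensions without the computational intractability. *FOCS*, 2016.

[6] I. Diakonikolas, D. Kane, A. Pensia, T. Pittas. Near-optimal algorithms for Gaussians with Huber contamination: Mean estimation and linear regression. *NeurIPS*, 2023.

[7] Y. Cheng, I. Diakonikolas, R. Ge, M. Soltanolkotabi. High-dimensional robust mean estimation via gradient descent. *ICML*, 2020.

[8] P. Abdalla, J. Chen. Robust mean estimation under quantization. arXiv:2601.07074, 2026.

[9] L.-N. Hoang. The poison of dimensionality. arXiv:2409.17328, 2024.

[10] S. Briend, G. Lugosi, R. I. Oliveira. On the quality of randomized approximations of Tukey's depth. arXiv:2309.05657, 2023.

[11] Y. Singer, J. Vondrák. Information-theoretic lower bounds for convex optimization with erroneous oracles. *NeurIPS*, 2015.

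[12] I. Diakonikolas, D. Kane, A. Stewart. Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. *FOCS*, 2017.

[13] O. Lepski, A. Nemirovski, V. Spokoiny. On estimation of the $L_r$ norm of a regression function. *Probab. Theory Related Fields*, 1999.

[14] L. Lovász, S. Vempala. The geometry of logconcave functions and sampling algorithms. *Random Structures & Algorithms*, 2007.

## A Proof of Theorem 1

### A.1 Hiding a direction

Put $\alpha=\sqrt{2\ln(40b)/d}$.

**Lemma 1.** *Let $P_0$ be a population. For each unit vector $v$, let $P_v$ be an admissible population with center $\Delta v$. Suppose that for every test with $|\langle u,v\rangle|\le\alpha$, the feedback laws under $P_v$ and $P_0$ are within total variation distance $1/(20b)$. Then $R(h)\ge\Delta$.*

*Proof.* Draw $v$ uniformly and run the optimizer on $P_0$. This run is independent of $v$. By the spherical cap bound, some test has $|\langle u,v\rangle|>\alpha$ with probability at most $2be^{-d\alpha^2/2}=1/20$. With probability at least $1/2$ the output satisfies $\langle\widehat x,v\rangle\le0$, and hence $\|\widehat x-\Delta v\|\ge\Delta$.

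For each $v$, couple this run with the run on $P_v$, one test at a time. They separate on a test with $|\langle u,v\rangle|\le\alpha$ with probability at most $1/20$. Thus, for some $v$, the error under $P_v$ is at least $\Delta$ with probability at least $2/5>1/4$. ∎

### A.2 Lower bounds

Let $Q$ be the point mass at the origin and let $\Delta=\eta\varepsilon/(2\alpha)$. Let $P_v$ have center $\Delta v$ and $P_0$ have center $0$, both with this $Q$.

Suppose $|\langle u,v\rangle|\le\alpha$. For $t\ge0$, both margins are at most $\alpha\Delta-\varepsilon\le-h-\eta\varepsilon/2$. For $t<0$, both are at least $h+\eta\varepsilon/2$. By (3), under either population the feedback takes the same fixed value with probability at least $1-b^{-2}$. Lemma 1 gives $R(h)\ge c\varepsilon\sqrt{d/\ln b}$.

The bound $R(h)\ge\varepsilon$ follows from the classical two-point argument. Let $p_\pm$ be the densities of $\mathcal N(\pm\varepsilon e_1,I)$. Then $(1-\varepsilon)\max(p_+,p_-)$ has mass $(1-\varepsilon)(1+\psi(\varepsilon))\le1$. Completing it to a probability measure gives one population that is admissible for both centers $\pm\varepsilon e_1$. This argument applies even if ideal points are observed. The two bounds together give the stated lower bound.

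### A.3 Upper bound

Write $\delta=\theta-x$. By (3), with probability at least $1-1/b$, every test performed has $|\widehat M-M_P|\le\eta\varepsilon/8$. Call this event $\mathcal E$. Since $(1-\varepsilon)\psi(2\varepsilon)-\varepsilon\ge\varepsilon/4$, inequality (1) shows that on $\mathcal E$,
$$\text{Check}(u)\text{ accepts if }\langle u,\delta\rangle\ge5\varepsilon,\text{ and rejects if }\langle u,\delta\rangle\le\varepsilon.\tag{5}$$

Call $u$ *useful* if $\langle u,\delta\rangle\ge\eta\varepsilon/8$. A move in a useful direction decreases $\|\delta\|^2$ by at least $(\eta\varepsilon/8)^2$. A run that starts at $0$ and makes only useful moves therefore keeps $\|\delta\|\le\sqrt d$ and has at most $Cd/\varepsilon^2$ rounds.

In each round, check $n=\lfloor\sqrt b\rfloor$ uniformly random directions. Move along the first one accepted, and output $x$ if there is none. On $\mathcal E$, this uses at most $b$ tests.

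With probability at least $cn^{-1/2}$, we have both $G_1\ge\sqrt{(\ln n)/2}$ and $\sum_{i>1}G_i^2\le2d$. By rotation invariance, each random direction thus satisfies
$$\langle u,\delta\rangle\ge\|\delta\|\,(1+4d/\ln n)^{-1/2}$$
with at least this probability. Some round fails to contain such a direction with probability at most $Cd\varepsilon^{-2}e^{-c\sqrt n}\le1/10$. Otherwise, by (5), the output has $\|\delta\|\le5\varepsilon\sqrt{1+4d/\ln n}$. ∎

## B Proof of the Upper Bound in Theorem 2

Theorem 1 supplies the bound $C\varepsilon\sqrt d$ with a polynomial budget. Let $C_1$ be a large constant, chosen before $C_0$. If $e^{-d/4}>(\varepsilon/d)^{C_1}$, then $d\le4C_1\ln(d/\varepsilon)$. In that case Theorem 1 gives error $C\varepsilon\le Cr(h)$, again with a polynomial budget. We may therefore assume that
$$\Pr(\|G\|^2<d/4)\le e^{-d/4}\le(\varepsilon/d)^{C_1},\tag{6}$$
where the first inequality is the chi-square Chernoff bound.

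Since $ch\le\kappa\le1/20$, it suffices to prove that Algorithm 1 has error at most $C\min\{\sqrt{\varepsilon/\kappa},\varepsilon/\kappa^2\}$.

### B.1 Implementing a round

**Estimating $U$.** Let $\|x'-x\|\le\kappa$ and $I/(4d)\preceq A'\preceq2I$. Draw $g\sim\mathcal N(0,A')$. If $\|g\|<1/4$, record zero. Otherwise set $u=g/\|g\|$, test the two offsets $\langle u,x'\rangle\mp\kappa/\|g\|$, and record half the difference of the margins.

Without clipping, this bounded variable has mean within $e^{-d/4}$ of $U(x',A')$. Every hyperplane tested lies within distance $5\kappa$ of $x$. The function $U_0$ is estimated by simulation.

**Estimating derivatives.** The function $f(q)=\psi(\kappa/\sqrt q)$ satisfies
$$|f'(q)|+q|f''(q)|\le C\kappa^{-2},\qquad q^2|f''(q)|\le C.$$
Also $\|y\|^2\le4d\|y\|_{A'}^2$. Hence the second derivatives of $U$ in $x'$ are at most $C\kappa^{-2}$. Those of $U$ and $U_0$ in $A'$, along matrices of operator norm one, are at most $Cd^2$. These bounds are uniform in $Q$.

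Values accurate to $\tau$, with finite differences of step $\sqrt\tau$, therefore give each partial derivative to within $C(d^2+\kappa^{-2})\sqrt\tau$. We have $\kappa\ge c\varepsilon$ and $\|A^{-1}\|\le2d$. So a choice $\tau=(\varepsilon/d)^C$ gives
$$\|\widetilde W-W\|_{\rm op}\le\varepsilon/4,\qquad\|\widetilde\beta-\beta\|\le\varepsilon/4,\tag{7}$$
with $\widetilde W$ symmetric. We take $C_1$ large enough that the bias $e^{-d/4}$ is at most $\tau/2$.

**Termination of lines 2–3.** The matrix $B$ is always positive semidefinite with trace one, so $\operatorname{tr}A=1$ and $A\succeq I/(2d)$. Under (7), each update has $v^\top Wv-\operatorname{tr}(BW)>\varepsilon/2$. It lowers $U-U_0$ by at least
$$\chi\kappa\varepsilon/4-Cd^2\chi^2\ge c\kappa^2\varepsilon^2/d^2.$$
Since $|U-U_0|\le1$, the loop ends after polynomially many updates, at which point
$$\lambda_{\max}(W)\le\operatorname{tr}(BW)+2\varepsilon.\tag{8}$$

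Consider an ideal round that receives unclipped margins. By Hoeffding's inequality, polynomially many tests make all its estimates satisfy (7), except with any prescribed inverse-polynomial probability. The actual round coincides with the ideal one until a slab test returns $\pm h$.

**Clipped tests.** Suppose a slab test returns $h$. On $\mathcal E$, its margin is at least $\varepsilon+\frac78(h-\varepsilon)$. By (1), $\langle u,\theta\rangle-t\ge\frac78(h-\varepsilon)$. Since $|t-\langle u,x\rangle|\le5\kappa=\frac14(h-\varepsilon)$, the direction $u$ is useful. The case $-h$ is symmetric. Together with (5), this shows that all moves are useful on $\mathcal E$.

### B.2 What a stationary covariance certifies

**Lemma 2.** *Assume (6), (8), $\|\delta\|\le\sqrt d$ and $\|\delta\|_A\le20\varepsilon$. Then, for some scalar $\bar w\ge c$,*
$$\|\delta\|^2\le C\varepsilon/\kappa,\qquad\|\beta-\bar w\delta\|\le C\varepsilon/\kappa^2.$$

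*Proof.* From the definition of $w$,
$$w(\sigma)\le C\kappa^{-3},\qquad\sigma^2w(\sigma)\le C\kappa^{-1}.\tag{9}$$
For an honest user, $y=\delta+G$. Put $w_0=w(\|G\|_A)$ and $w_1=w(\|\delta+G\|_A)$.

Suppose first that $\|G\|^2\ge d/4$. Then $\|G\|_A\ge8^{-1/2}$, so both arguments of $w$ are at least $1/4$, and they differ by at most $20\varepsilon$. On $[1/4,\infty)$, both $w$ and $|(\ln w)'|$ are bounded by absolute constants. Hence $w_0\le C$ and $|w_1-w_0|\le C\varepsilon w_0$.

By (6) and (9), the event $\|G\|^2<d/4$ contributes at most $Cd\kappa^{-3}e^{-d/4}\le\varepsilon$ in norm to each honest expectation below. Also $\|G\|_A\le2$ with probability at least $3/4$. It follows that $\mathbb Ew_0$ and $\mathbb Ew_1$ lie in $[c,C]$, and that $\Gamma_0=\mathbb E[w_0GG^\top]$ has operator norm at most $C$.

Since $w_0$ is even in $G$, we have $\mathbb E[w_0yy^\top]=(\mathbb Ew_0)\delta\delta^\top+\Gamma_0$. The matrix $W_H=(1-\varepsilon)\mathbb E[w_1yy^\top]-\Gamma_0$ therefore satisfies
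$$c\,\delta\delta^\top-C\varepsilon I\preceq W_H\preceq C\delta\delta^\top+C\varepsilon I.$$
Now $W=W_H+\varepsilon\Gamma_Q$, where $\Gamma_Q=\mathbb E_Q[w(\|y\|_A)yy^\top]\succeq0$. Using $B\preceq2A$ and (9),
$$\operatorname{tr}(BW)\le C\|\delta\|_A^2+C\varepsilon+2\varepsilon\sup_\sigma\sigma^2w(\sigma)\le C\varepsilon/\kappa.$$
By (8), this bound extends to every direction:
$$c\,\delta\delta^\top+\varepsilon\Gamma_Q\preceq(C\varepsilon/\kappa)\,I.\tag{10}$$
The first claim follows.

For the second, let $\bar w=(1-\varepsilon)\mathbb Ew_1$. As $\mathbb E[w_0G]=0$,
$$\beta-\bar w\delta=(1-\varepsilon)\,\mathbb E[(w_1-w_0)G]+\varepsilon\,\mathbb E_Q[w(\|y\|_A)y].$$
Along any unit vector $v$, the first term is at most $C\varepsilon$. By Cauchy–Schwarz, (9) and (10), the second is at most
$$(\varepsilon\sup w)^{1/2}\,(\varepsilon\,v^\top\Gamma_Qv)^{1/2}\le C\varepsilon/\kappa^2.\qquad∎$$

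### B.3 The output

Suppose a round reaches line 4 with $\|\delta\|_A>20\varepsilon$. A draw $g\sim\mathcal N(0,A)$ has $\langle g,\delta\rangle\ge\|\delta\|_A$ and $\|g\|\le4$ with probability at least $1-\Phi(1)-1/16>0.09$. On $\mathcal E$, its direction is accepted by (5).

There are at most $Cd/\varepsilon^2$ rounds. A union bound shows that, with probability at least $3/4$, the event $\mathcal E$ holds, all estimates satisfy (7), and the final round has $\|\delta\|_A\le20\varepsilon$. The number of tests is polynomial, so it is at most $b$ when $C_0$ is large.

Lemma 2 now gives $\|\delta\|\le C\sqrt{\varepsilon/\kappa}$. Suppose $\|\delta\|$ also exceeded a large constant times $\varepsilon/\kappa^2$. Then Lemma 2 and (7) would give $\|\widetilde\beta-\bar w\delta\|\le\bar w\|\delta\|/2$, and so
$$\big\langle\widetilde\beta/\|\widetilde\beta\|,\delta\big\rangle\ge\|\delta\|/2\ge5\varepsilon.$$
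This direction would have been accepted, a contradiction. ∎

## C Proof of the Lower Bound in Theorem 2

### C.1 Imitating a function on a short interval

For a signed measure $\nu$, let $\|\nu\|$ be the total mass of $|\nu|$.

**Lemma 3.** *Let $j\in\{1,2\}$, let $K\ge2$ be an integer, and let $0<T\le1/(4K)$. There is a signed measure $\nu$ on $(0,1/(2T)]$ with $\|\nu\|\le(4KT)^j$ and the following property. If $f$ is analytic on the unit disc, with $|f|\le H$, $f(0)=0$ and $f(-t)=(-1)^jf(t)$, then*
$$\Big|\int f(\lambda t)\,d\nu(\lambda)-f(t)\Big|\le2H\,2^{-K}\qquad\text{for }|t|\le T.$$

*Proof.* Put $\Lambda=1/(2T)\ge2$. Let $V$ be the span of the monomials $\lambda^i$ with $1\le i\le K$ and $i\equiv j\pmod 2$. If $p\in V$ has $|p|\le1$ on $[0,\Lambda]$, then by parity the same bound holds on $[-\Lambda,\Lambda]$.

Bernstein's inequality states that $|p'(\lambda)|\le K/\sqrt{\Lambda^2-\lambda^2}$ for such a polynomial. It gives $|p'|\le2K/\Lambda$ on $[-3\Lambda/4,3\Lambda/4]$. Applied to $p'$ on that interval, it gives $|p''|\le(2K/\Lambda)^2$ on $[-\Lambda/2,\Lambda/2]$. As $p$ vanishes to order $j$ at zero, $|p(1)|\le(2K/\Lambda)^j=(4KT)^j$.

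By the Hahn–Banach and Riesz theorems, some signed measure on $[0,\Lambda]$ of at most this norm satisfies $\int p\,d\nu=p(1)$ on $V$. An atom at zero can be discarded. This measure reproduces the degree-$K$ Taylor polynomial of $f$ exactly. By Cauchy's estimates, the remainder is at most $H2^{-K}$ on $[-1/2,1/2]$. Since $\|\nu\|\le1$, the claim follows. ∎

### C.2 The poisoned population

Let $L=\ln(bs)$, and set
$$K=\lceil C_2L\rceil,\qquad Y=C_2\sqrt L,\qquad\Delta=c_1\,r(h)/L^{5/2},$$
with $C_2$ large and then $c_1$ small.

If $h>1/(16K)$, then $r(h)\le256K^2\varepsilon$ and the bound $R(h)\ge\varepsilon$ suffices. So assume $h\le1/(16K)$. The definition of $r(h)$ gives $\Delta Y\le1$ and
$$16Kh(\Delta Y)^2+2\Delta Y(16Kh)^2+8K\alpha\Delta\le\varepsilon.\tag{11}$$
The three terms are controlled by $r\le\sqrt{\varepsilon/h}$, $r\le\varepsilon/h^2$ and $r\le\varepsilon\sqrt d$ respectively.

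Take $\nu_1,\nu_2$ from Lemma 3 with $T=4h$ and $j=1,2$. Take $\nu_3$ from it with $T=\alpha\Delta$ and $j=1$.

Extend margins linearly to signed measures by $M_\mu(u,t)=\mu(\langle u,z\rangle>t)-\mu(\langle u,z\rangle\le t)$. Let $D_\lambda\mu$ be the image of $\mu$ under $z\mapsto z/\lambda$, so that $M_{D_\lambda\mu}(u,t)=M_\mu(u,\lambda t)$.

Fix a unit vector $v$. Write $a=\langle u,v\rangle$ and $\gamma_q=\mathcal N(qv,I)$, so that $M_{\gamma_q}(u,t)=\psi(aq-t)$. Decompose $\gamma_\Delta=\gamma_0+\mu_1+\mu_2$, where
$$\mu_1=\tfrac12(\gamma_\Delta+\gamma_{-\Delta})-\gamma_0,\qquad\mu_2=\tfrac12(\gamma_\Delta-\gamma_{-\Delta}).$$
As functions of $t$, $M_{\mu_1}(u,t)$ is odd and $M_{\mu_2}(u,t)-\psi(a\Delta)$ is even. Both vanish at zero, are entire, and are bounded on the unit disc by an absolute constant.

**The first group cancels the dependence on $t$.** Let $\pi=(\Delta Y)^2|\nu_1|+2\Delta Y|\nu_2|$, and define
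$$S_0=\int D_\lambda\gamma_0\,d\pi(\lambda),\qquad S_v=S_0-\sum_{j=1}^2\int D_\lambda\mu_j\,d\nu_j(\lambda).$$
Both have total mass $\|\pi\|$. Put $\zeta=1-\int d\nu_2\in[0,2]$. For $|t|\le4h$, Lemma 3 gives
$$M_{\gamma_\Delta+S_v}(u,t)-M_{\gamma_0+S_0}(u,t)=\zeta\,\psi(a\Delta)+O(2^{-K}).\tag{12}$$

We next make $S_v$ nonnegative. With $q=\langle v,z\rangle$, the densities of $\mu_1$ and $\mu_2$ relative to $\gamma_0$ are
$$e^{-\Delta^2/2}\cosh(\Delta q)-1\qquad\text{and}\qquad e^{-\Delta^2/2}\sinh(\Delta q).$$
For $|q|\le Y$, their absolute values are at most $(\Delta Y)^2$ and $2\Delta Y$. By the choice of $\pi$, the measure $S_v$ would be nonnegative if each $\mu_j$ were restricted to $|q|\le Y$. Its negative part therefore has mass at most $Ce^{-(Y-1)^2/2}$. Let $S_v'$ be its positive part, rescaled to mass $\|\pi\|$. Then
$$\|S_v'-S_v\|\le Ce^{-(Y-1)^2/2}.\tag{13}$$

**The second group cancels the remaining term.** These users are so distant that their votes barely depend on $t$. With $\nu_3=\nu_3^+-\nu_3^-$, define the nonnegative measures
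$$F_v=\zeta\,D_{2^{-K}}\Big(\int\gamma_{-\lambda\Delta}\,d\nu_3^++\int\gamma_{\lambda\Delta}\,d\nu_3^-\Big),\qquad F_0=\zeta\,\|\nu_3\|\,D_{2^{-K}}\gamma_0.$$
They have the same mass, which is at most $8K\alpha\Delta$. For $|a|\le\alpha$ and $|t|\le4h$, the Lipschitz property of $\psi$ and Lemma 3 give
$$M_{F_v}(u,t)-M_{F_0}(u,t)=-\zeta\int\psi(\lambda a\Delta)\,d\nu_3+O(2^{-K})=-\zeta\,\psi(a\Delta)+O(2^{-K}).\tag{14}$$

By (11), the two groups together have mass at most $\varepsilon$. Hence one number $p\ge0$ makes both
$$P_v=(1-\varepsilon)(\gamma_\Delta+S_v'+F_v)+p\gamma_0,\qquad P_0=(1-\varepsilon)(\gamma_0+S_0+F_0)+p\gamma_0$$
probability measures. The population $P_v$ is admissible with center $\Delta v$, and $P_0$ does not depend on $v$.

### C.3 Indistinguishability

Let $|a|\le\alpha$. If $|t|\le4h$, then (12)–(14) give $|M_{P_v}-M_{P_0}|\le1/(20bs)$, provided $C_2$ is large. The laws of the $s$ votes are then within total variation distance $1/(20b)$.

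The population $P_0$ is a mixture of centered Gaussians that contains $(1-\varepsilon)\gamma_0$. Therefore
$$M_{P_0}(u,4h)\le-(1-\varepsilon)\psi(4h)\le-5h/2.$$
Margins are nonincreasing in $t$, so both populations have margin at most $-2h$ for all $t\ge4h$. By (3), each returns the feedback $-h$ with probability at least $1-b^{-2}$. The case $t\le-4h$ is symmetric. Lemma 1 gives $R(h)\ge\Delta$. ∎

## D Proof of Theorem 3

The lower bounds hold because the class contains the Gaussian.

Each marginal $\langle u,\xi\rangle$ is symmetric and log-concave with variance one, so its density is at most $1$ [14, Lemma 5.5]. It has mass at most $1/4$ in $[-1/8,1/8]$, and at most $1/4$ outside $[-2,2]$. By unimodality, its density is at least $1/8$ on $[-1/8,1/8]$. Thus (1) holds with $\psi$ replaced by an odd, nondecreasing, 2-Lipschitz function $\psi_u$ that satisfies $\psi_u(t)\ge t/4$ on $[0,1/8]$.

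Change the offset in Check from $3\varepsilon$ to $7\varepsilon$. Then (5) holds with $13\varepsilon$ in place of $5\varepsilon$, and Appendix A.3 proves the upper bound of Theorem 1.

Now let $h\ge(1+\eta)\varepsilon$. As before, we may assume (6). Run Algorithm 1 with the new Check. A slab test that returns $h$ gives
$$\langle u,\delta\rangle\ge\big(\tfrac7{16}-\tfrac14\big)(h-\varepsilon),$$
so $u$ is still useful. The rest of Appendix B.1 does not depend on the honest distribution. As in Appendix B.3, with probability at least $3/4$ the final round satisfies (8) and $\|\delta\|_A\le52\varepsilon$.

Write $\sigma=\|y\|_A$ and $\Gamma=\mathbb E_P[w(\sigma)yy^\top]=W+\Gamma_0$. Since $0\preceq\Gamma_0\preceq CI$ and $B\preceq2A$, inequality (8) gives
$$\lambda_{\max}(\Gamma)\le C+2\,\mathbb E_P[\sigma^2w(\sigma)].$$
By (9), poisoned users contribute at most $C\varepsilon/\kappa\le C$ to this expectation. For honest users, the density bound and $A\succeq I/(2d)$ give, for every $k>0$,
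$$\mathbb E\,\psi(k/\sigma)=\Pr_{g\sim\mathcal N(0,A),\,y}\big(|\langle g,y\rangle|\le k\big)\le2k\,\mathbb E\|g\|^{-1}\le Ck.\tag{15}$$
Here we used that $d\ge2$ under (6). As $\sigma^2w(\sigma)\le\psi(\kappa/\sigma)/(2\kappa)$, it follows that $\lambda_{\max}(\Gamma)\le C$.

For honest users, (15) also gives $\Pr(\sigma\le k)\le Ck$, while $\mathbb E\sigma^2=1+\|\delta\|_A^2\le2$. Hence $\sigma\in[c,C]$, and so $w(\sigma)\ge c$, with probability at least $3/4$. By symmetry, $\langle\xi,\delta\rangle\ge0$ with probability at least $1/2$. Both events hold with probability at least $1/4$, and then the component of $y=\delta+\xi$ along $\delta$ is at least $\|\delta\|$. Therefore
$$c\|\delta\|^2\le\lambda_{\max}(\Gamma)\le C.\qquad∎$$
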